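\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Wasserstein Asymptotics for Empirical Measures of Markov Chains in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_n$ be the empirical measure of a Markov chain on $\R^d$, $d\ge3$, with invariant measure $\mu$. If the chain is contractive in the $1$-Wasserstein distance and has bounded moments of some order $q>d/(d-1)$, we prove that $n^{1/d}W_1(\mu_n,\mu)$ converges in $L^1$ to $\int\beta(r)\rho^{1-1/d}$. Here $\rho$ is the density of the absolutely continuous part of $\mu$, $r(x)$ is the probability of an exact return to $x$, and the function $\beta$ depends only on $d$. The contraction rate does not enter. For stationary chains, contraction can be replaced by convergence to equilibrium in $W_1$ at rate $t^{-a}$ with $1/a+q/(q-1)<d$, and this threshold is sharp. Under a corresponding sharp condition, the limit theorem extends to smooth dual distances of odd order $s<d/2$. For all $d$ and $s$ we also find the optimal worst-case exponent of convergence in terms of $a$ and $q$.
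\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60B10, 60J05, 60G55, 65C05\\
\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Optimal Matching, Compound Poisson Limit

\section{Introduction and main results}

\subsection{Empirical measures}

Let $P$ be a Markov kernel on $\R^d$ that preserves a probability measure $\mu$ with finite first moment. Given a chain $(X_i)_{i\ge0}$ with this kernel, we ask how far
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}
\]
is from $\mu$. For $s\in\N$ we use, as in Riekert~\cite{Rie}, the dual distance
\[
d_s(\mu,\nu)=\sup_{\|f\|_{C^s}\le1}|\mu(f)-\nu(f)|,\qquad
\|f\|_{C^s}=\max_{1\le|\alpha|<s}\|\partial^\alpha f\|_\infty+[f]_s,
\]
where $[f]_s=\max_{|\alpha|=s-1}\operatorname{Lip}(\partial^\alpha f)$. Thus $d_1$ is the Wasserstein distance $W_1$.

For independent samples with enough moments, the worst-case order of $\E W_1(\mu_n,\mu)$ is $n^{-1/d}$ if $d\ge3$ \cite{FG}. For the uniform law on the square it is $\sqrt{\log n/n}$ \cite{AKT}. The leading constant for $d\ge3$ was studied in \cite{DY,BB,DSS}. The remaining gap between an upper and a lower constant was recently closed by Huesmann \& Wachtel~\cite{HW}; see also Xu~\cite{Xu} for the quadratic cost.

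For Markov chains, the general results known to us are upper bounds. Those of \cite{BLG,FG} need decay of correlations in $L^2(\mu)$ and an absolutely continuous initial law. Kloeckner~\cite{Klo} treated contractive chains on compact sets and obtained the independent rates up to logarithmic factors. Riekert~\cite{Rie} extended this to $\R^d$; under a $q$-th moment condition and for $d\ge3$, his exponent for $W_1$ is $(1-1/q)/d$. Bounds in continuous time are given in \cite{SWWZ}.

In this article we determine the leading term itself. It is governed by the exact repetitions of the chain, and not by its mixing time. Some quantitative assumption on the dependence is needed for such a result. We find the sharp polynomial one, which is far weaker than contraction.

\subsection{Wasserstein ergodic Markov chains}

We measure dependence by
\[
\tau(t)=\sup_{i\ge0}\E\,W_1\bigl(P^t(X_i,\cdot),\mu\bigr),
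\]
a version of the coefficient of Dedecker \& Prieur~\cite{DP}. Fix $a>0$, $q>1$, $A<\infty$ and $t_0\in\N$.

\begin{assumption}\label{a1}
For all $t\ge t_0$ we have $\tau(t)\le A(t_0/t)^a$.
\end{assumption}

\begin{assumption}\label{a2}
For all $i\ge0$ and $R>0$ we have $\prob(|X_i|>R)\le AR^{-q}$.
\end{assumption}

The law of $X_t$ is within $W_1$-distance $\tau(t)$ of $\mu$, so $\mu$ inherits this tail bound. For the limit theorems we need one more condition, which stops the chain from living on a $\mu$-null set where the kernel behaves differently.

\begin{assumption}\label{a3}
Either $X_0\sim\mu$, or the map $x\mapsto P(x,\cdot)$ is Lipschitz with respect to $W_1$, with an arbitrary constant.
\end{assumption}

The chains of \cite{Klo,Rie} are \emph{contractive}: for some $D\ge1$ and $\kappa\in(0,1)$,
\begin{equation}\label{contr}
W_1(P^t(x,\cdot),P^t(y,\cdot))\le D\kappa^t|x-y|\qquad(x,y\in\R^d,\ t\in\N).
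\end{equation}
This implies Assumption~\ref{a3}. Together with Assumption~\ref{a2} it gives $\tau(t)\le C\kappa^t$. Hence Assumption~\ref{a1} then holds for every $a$, with $t_0=\lceil(1-\kappa)^{-1}\rceil$ and a constant that does not depend on $\kappa$.

The parameters $a$ and $q$ enter our results through
\[
b=q+\frac{q-1}{a},\qquad \gamma=\min\Bigl\{\frac{q-1}{b},\frac{q}{d+b}\Bigr\}.
\]
The symbol $\lesssim$ hides constants depending only on $d,s,a,q,A$.

\subsection{Exact asymptotics}

Let $\rho$ be the density of the absolutely continuous part of $\mu$ with respect to Lebesgue measure $\Leb$, and let
\[
r(x)=\prob_x(X_t=x\text{ for some }t\ge1).
\]
For numbers $\lambda>0$ and $p\in[0,1)$, take a Poisson process on $\R^d$ of intensity $(1-p)\lambda$ and give its points independent masses, equal to $k\in\N$ with probability $(1-p)p^{k-1}$. We denote this random measure by $\xi_{\lambda,p}$. Its mean is $\lambda\Leb$, and we put $\xi_{0,p}=0$ for all $p\in[0,1]$. With $\Lambda_L=(-L/2,L/2)^d$, define
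\[
B_L(\sigma)=\sup\{\sigma(f):f\in C_c^\infty(\Lambda_L),\ [f]_s\le1\},\qquad
\beta(p)=\lim_{L\to\infty}L^{-d}\,\E B_L(\xi_{1,p}-\Leb).
\]
For $d>2s$ we show in Lemma~\ref{cell} that this limit exists and that
\begin{equation}\label{beta}
\beta(p)\ge\beta(0),\qquad c_{d,s}(1-p)^{-s/d}\le\beta(p)\le C_{d,s}(1-p)^{-s/d},
\end{equation}
with $c_{d,s}>0$. Our main result is as follows.

\begin{theorem}\label{main}
Let $d>2s$, and suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\gamma>s/d$. Then $r<1$ almost everywhere on $\{\rho>0\}$, and
\[
I=\int_{\{\rho>0\}}\beta(r(x))\,\rho(x)^{1-s/d}\dx x
\]
is finite. If $s$ is odd, then
\[
n^{s/d}\,d_s(\mu_n,\mu)\longrightarrow I\qquad\text{in }L^1(\prob).
\]
If $s$ is even, all limit points of $n^{s/d}\,\E d_s(\mu_n,\mu)$ lie in $[I,C_{d,s}I]$.
\end{theorem}

For $W_1$ the condition $\gamma>1/d$ reads $\frac1a+\frac q{q-1}<d$. For a chain confined to a bounded set it becomes $a>1/(d-1)$.

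Suppose that $s$ is odd and $r=0$ almost everywhere. Then $I$ is the limit for independent samples from $\mu$, whatever the value of $t_0$, and keeping only every $k$-th state multiplies the leading term by $k^{s/d}$. By \eqref{beta}, no chain covered by the theorem has a smaller limit. The case $r=0$ includes all kernels without atoms. It also includes $X_{i+1}=(X_i+U_i)/2$ with independent $U_i$ uniform on $\{0,1\}^d$, although every $P^t(x,\cdot)$ is then singular with respect to $\mu$. For a Metropolis--Hastings chain with atomless proposals, $r(x)$ is the rejection probability at $x$.

The reason behind Theorem~\ref{main} is the structure of the trajectory at the scale $\eps=n^{-1/d}$. For a signed measure $\sigma$ and $z\in\R^d$, define the blow-up $\sigma^z$, which depends on $n$, by
\[
\sigma^z(g)=n\int g\Bigl(\frac{x-z}{\eps}\Bigr)\,\sigma(\mathrm dx).
\]

\begin{theorem}\label{local}
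Let $d\ge2$, and suppose that Assumptions~\ref{a1}--\ref{a3} hold with $a>1/d$. Then $r<1$ almost everywhere on $\{\rho>0\}$. Put $\xi_z=\xi_{\rho(z),r(z)}$. Every sequence $n\to\infty$ has a subsequence along which, for Lebesgue almost all $z,z'$ and in the vague topology,
\[
\E\mu_n^z\to\rho(z)\Leb\qquad\text{and}\qquad(\mu_n^z,\mu_n^{z'})\to(\xi_z,\xi_{z'})\ \text{in law},
\]
where $\xi_z$ and $\xi_{z'}$ are independent.
\end{theorem}

Compound Poisson limits, and the block method for proving them, are classical in extreme value theory \cite{HHL}. Geometric clusters are familiar from visits to periodic points of dynamical systems \cite{HV}. In our setting the main point is to exclude late near-returns using only $\tau$.

\subsection{Rate of convergence in expectation}

Theorem~\ref{main} also requires a bound on the larger scales that loses no unbounded factor. Put $\theta_0=\min\{s/d,1/2\}$ and
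\[
\mathcal R(x)=\begin{cases}x^{-\theta_0},&d\ne2s,\\ \sqrt{\log(1+x)/x},&d=2s.\end{cases}
\]

\begin{theorem}\label{rate}
Let $d,s\in\N$, and suppose that Assumptions~\ref{a1} and~\ref{a2} hold with $\gamma\notin\{1/d,\theta_0\}$. Then, whenever $n'=n/t_0\ge1$,
\[
\E\,d_s(\mu_n,\mu)\lesssim\mathcal R(n')+(n')^{-\gamma}.
\]
\end{theorem}

In the two excluded cases one can decrease $a$ slightly and obtain every exponent below $\gamma$. Taking $a$ large gives the following statement for the setting of \cite{Klo,Rie}.

\begin{corollary}
Suppose that \eqref{contr} and Assumption~\ref{a2} hold, where $q>sd/(d-s)$ if $d>2s$, and $q>\max\{2,d\}$ otherwise. Then $\E d_s(\mu_n,\mu)\le C\,\mathcal R((1-\kappa)n)$ for $(1-\kappa)n\ge1$, with $C=C(d,s,q,A,D)$. If $d>2s$, the conclusions of Theorem~\ref{main} hold with no further condition on the initial law.
\end{corollary}

\begin{prop}\label{lower}
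For all $a>0$ and $q>1$ there is a stationary Metropolis--Hastings chain on $\R^d$ satisfying Assumptions~\ref{a1}--\ref{a3}, with $t_0=1$ and some $A$, such that $\E d_s(\mu_n,\mu)\gtrsim n^{-\gamma}+n^{-s/d}$. If $\gamma=s/d$, it satisfies $\E d_s(\mu_n,\mu)\gtrsim n^{-s/d}\log n$.
\end{prop}

Thus Theorem~\ref{main} fails whenever $\gamma\le s/d$. Since the central limit theorem rules out exponents above $1/2$ for independent samples, the optimal worst-case exponent under Assumptions~\ref{a1} and~\ref{a2} is $\min\{\gamma,s/d,1/2\}$.

Deb \& Mukherjee~\cite{DM} found that large function classes can retain their independent rate under long-range dependence. For $\beta$-mixing sequences their threshold agrees with ours in the limit $q\to\infty$. Their argument uses couplings in total variation, which are not available here. A coupling in $W_1$ needs $\eps^{-1/a}$ steps to reach accuracy $\eps$, or $\log(1/\eps)$ steps under \eqref{contr}, and we cannot afford blocks of that length. Instead we use a projective decomposition in the spirit of McLeish~\cite{McL}, and split each optimal transport plan according to the origin and length of its moves. The key fact is that a cube $Q$ can never send out more mass than $\mu(Q)$.

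\section{Proofs}

We write $\sigma_n=\mu_n-\mu$, $\bar\mu_n=\E\mu_n$ and $\cF_i=\sigma(X_0,\dots,X_i)$. For a signed measure $\sigma$ of total mass zero with finite first moment, let $\|\sigma\|_s=\sup\{\sigma(f):\|f\|_{C^s}\le1\}$. By mollification it suffices to consider smooth $f$. Note that $\|\sigma\|_s\le\sqrt d\,\|\sigma\|_1$.

\subsection{Upper bound for the expectation}

We begin with a Fourier estimate of the kind used in \cite{Klo,BL}. Call $(u,\theta)\in[1,s]\times(0,\frac12]$ \emph{admissible} if $d\theta\le u$ and $(u,\theta)\ne(\frac d2,\frac12)$. Constants may depend on this pair, which will be chosen in terms of $d,s,a,q$.

\begin{lemma}\label{fourier}
Let $\sigma$ be a random signed measure carried by a fixed cube of side $h$. Suppose that $\E|\sigma|(\R^d)\le m$, and that $\E|\sigma(g)|^2\le v$ whenever $|g|\le1$.
\begin{enumerate}
\item[(i)] If $\sigma$ has total mass zero and $(u,\theta)$ is admissible, then
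\[
\E\|\sigma\|_s\lesssim(h\vee h^u)\,m^{1-2\theta}v^\theta.
\]
If $d=2s$, this holds for $(u,\theta)=(s,\frac12)$ with an extra factor $\sqrt{\log(2+m^2/v)}$.
\item[(ii)] If $d>2s$ and the cube is $\Lambda_h$, then $\E B_h(\sigma)\le C_{d,s}\,h^sm^{1-2s/d}v^{s/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map the cube affinely onto $[\frac14,\frac34]^d$ and regard $\sigma$ as a measure on the unit torus. In (i), subtract from a test function its value at the centre and multiply by a fixed cutoff that equals $1$ on this cube. The resulting periodic function $F$ has the same integral against $\sigma$, and $\|F\|_{W^{i,\infty}}\lesssim h\vee h^i$ for $1\le i\le s$.

Let $F=\sum_{j\ge0}F_j$ be a smooth Littlewood--Paley decomposition. Then $F_j$ is a trigonometric polynomial of degree at most $2^{j+1}$, and $\|F_j\|_\infty\le C_{d,i}2^{-ji}\|F\|_{W^{i,\infty}}$ for every $i$. Interpolating between $i=1$ and $i=s$ gives $\|F_j\|_\infty\lesssim(h\vee h^u)2^{-ju}$. By Parseval's identity,
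\begin{equation}\label{LP}
|\sigma(F_j)|\le\|F_j\|_\infty\min\Bigl\{|\sigma|(\R^d),\Bigl(\sum_{\|k\|_\infty\le2^{j+1}}|\hat\sigma(k)|^2\Bigr)^{1/2}\Bigr\}.
\end{equation}
The minimum does not depend on $F$. With $x_j=2^{jd/2}\sqrt v/m$, its mean is at most a constant times
\[
\min\{m,2^{jd/2}\sqrt v\}=m^{1-2\theta}v^\theta\,2^{jd\theta}\min\{x_j^{-2\theta},x_j^{1-2\theta}\}.
\]
If $d\theta<u$, bound the last minimum by $1$ and sum over $j$. If $d\theta=u$, then $0<\theta<\frac12$, so these minima have a bounded sum. This proves the first claim.

If $d=2s$, the Cauchy--Schwarz inequality in $H^s$ gives
\[
\Bigl|\sum_{j\le J}\sigma(F_j)\Bigr|\lesssim(h\vee h^s)\Bigl(\sum_{\|k\|_\infty\le2^{J+1}}\frac{|\hat\sigma(k)|^2}{(1+|k|)^d}\Bigr)^{1/2}.
\]
Hence $\E\|\sigma\|_s\lesssim(h\vee h^s)(\sqrt{v(J+1)}+2^{-J}m)$, and we take $2^J$ of order $1+m/\sqrt v$. In (ii) neither centring nor cutoff is needed, and $\|F\|_{W^{s,\infty}}\le C_{d,s}h^s$. The first argument applies with $(u,\theta)=(s,s/d)$.
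\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
\emph{Decomposition in time.} Put $l_0=0$ and $l_{j+1}=2^jt_0$ for $j\ge0$. For $l_j\le i$, let $\nu_{i,j}=P^{l_j}(X_{i-l_j},\cdot)$ be the conditional law of $X_i$ given $\cF_{i-l_j}$. With $j(i)=\max\{j:l_j\le i\}$, telescoping gives
\[
\sigma_n=S_n+\sum_{j\ge0}D_j,\qquad
S_n=\frac1n\sum_{i=1}^n(\nu_{i,j(i)}-\mu),\qquad
D_j=\frac1n\sum_{l_{j+1}\le i\le n}(\nu_{i,j}-\nu_{i,j+1}).
\]
Since $\gamma<\min\{a,1\}$, the assumptions yield
\begin{equation}\label{start}
\E\|S_n\|_s\lesssim\frac1n\sum_{i=1}^n\min\{1,(t_0/i)^a\}\lesssim(n')^{-\gamma}.
\end{equation}

\emph{Decomposition in space.} Fix $j$ and write $t=l_{j+1}$. Let $\pi_i$ be a $W_1$-optimal coupling of $\mu$ and $\nu_{i,j}$, chosen as a measurable function of $X_{i-l_j}$ \cite[Corollary 5.22]{Vil}. For $h\in2^\Z$ and a half-open cube $Q$ of the grid $h\Z^d$, let $\pi_i^Q$ be the restriction of $\pi_i$ to
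\[
\{(x,y):x\in Q,\ h/2<|x-y|\le h\}.
\]
Its mass $m_i^Q$ is at most $\mu(Q)$. With sums over $t\le i\le n$, define
\[
Y_i^Q=\int(\delta_y-\delta_x)\dx\pi_i^Q,\qquad
D_j^Q=\frac1n\sum_i\bigl(Y_i^Q-\E[Y_i^Q\mid\cF_{i-t}]\bigr),\qquad
m^Q=\frac1n\sum_i\E m_i^Q.
\]
Since $\E[\nu_{i,j}\mid\cF_{i-t}]=\nu_{i,j+1}$, we have $D_j=\sum_{h,Q}D_j^Q$. The series converges absolutely in $\E\|\cdot\|_1$, because the plans have finite mean cost.

Each $D_j^Q$ has mass zero, lives on a cube of side $3h$, and satisfies $\E|D_j^Q|(\R^d)\le4m^Q$. Summands whose indices differ by at least $t$ are orthogonal. So for $|g|\le1$,
\begin{equation}\label{var}
\E|D_j^Q(g)|^2\le\frac{2t}{n^2}\sum_i\E|Y_i^Q(g)|^2\le\frac{8t}{n^2}\sum_i\E(m_i^Q)^2\le8\,\frac{2^j}{n'}\,\mu(Q)\,m^Q.
\end{equation}
For admissible $(u,\theta)$, Lemma~\ref{fourier} now gives
\begin{equation}\label{piece}
\E\|D_j^Q\|_s\lesssim(h\vee h^u)\,(m^Q)^{1-\theta}\mu(Q)^\theta\,(2^j/n')^\theta.
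\end{equation}
If $d=2s$, the pair $(s,\frac12)$ is allowed at the cost of a factor $\sqrt{\log(1+n')}$, since $m^Q\le\mu(Q)$.

\emph{Summation.} The sum of $m^Q$ over the cubes of side $h$ is at most
\[
\sup_i\E\,\pi_i(|x-y|>h/2)\lesssim\min\{h^{-q},2^{-aj}h^{-1}\}.
\]
The first bound comes from the tails of $\mu$ and $X_i$. The second is Markov's inequality, combined with Assumption~\ref{a1} if $j\ge1$ and with the bound on first moments if $j=0$.

For $R\in\{1,2,4,\dots\}$ consider the pairs $(j,h)$ with $R\le\max\{h,2^{aj/(q-1)}\}<2R$. For these pairs the last minimum is at most $R^{1-q}/h$, and $h\vee h^u\lesssim hR^{u-1}$. Summing \eqref{piece} over the cubes of side $h$ with H\"older's inequality, we get
\begin{equation}\label{scale}
\sum_Q\E\|D_j^Q\|_s\lesssim R^{u-1+(1-q)(1-\theta)}\,(2^jh/n')^\theta.
\end{equation}
The sums over $h<2R$ and $2^j<(2R)^{b-q}$ are geometric. Hence the pairs belonging to $R$ contribute in total
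\begin{equation}\label{shell}
e_R\lesssim R^{u-q+\theta b}\,(n')^{-\theta}.
\end{equation}
For $u=\max\{1,d\theta\}$, the exponent of $R$ is strictly increasing in $\theta$ and vanishes at $\theta=\gamma$.

If $\gamma>\theta_0$, take $\theta=\theta_0$ and this $u$, increased slightly when $2\le d<2s$. The exponent of $R$ is negative, so $\sum_Re_R\lesssim\mathcal R(n')$.

If $\gamma<\theta_0$ and $\gamma\ne1/d$, then for $\theta$ near $\gamma$ the bound \eqref{shell} reads $e_R\lesssim(n')^{-\gamma}(R^c/n')^{\theta-\gamma}$. Here $c=b$ if $\gamma<1/d$, and $c=b+d$ otherwise. Use a fixed $\theta>\gamma$ when $R^c\le n'$ and a fixed $\theta<\gamma$ when $R^c>n'$. This gives $\sum_Re_R\lesssim(n')^{-\gamma}$. Together with \eqref{start}, the theorem follows.
\end{proof}

The same proof shows that finitely many pieces carry almost all of the error.

\begin{lemma}\label{split}
Under the hypotheses of Theorem~\ref{main}, for each $\eta>0$ there is a decomposition $\sigma_n=\sigma_n'+\sigma_n''$ into measures of mass zero such that $\limsup_nn^{s/d}\,\E\|\sigma_n''\|_s\le\eta$. Moreover, $\sigma_n'$ is carried by a cube independent of $n$, and for Borel sets $U$ and $|g|\le\mathbf 1_U$,
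\[
\E|\sigma_n'|(U)+n\,\E|\sigma_n'(g)|^2\le C_\eta\,(\mu+\bar\mu_n)(U),
\]
with $C_\eta$ independent of $n$, $U$ and $g$.
\end{lemma}

\begin{proof}
Take $(u,\theta)=(s,s/d)$. After multiplication by $n^{s/d}$, the bounds \eqref{scale} are summable over $(j,h)$ and independent of $n$, while \eqref{start} tends to zero. Keep a large finite set of pairs $(j,h)$. For each of them keep the cubes meeting a large ball $V$. By \eqref{piece} and H\"older's inequality, the other cubes contribute at most $\mu(V^c)^\theta$ times the bound in \eqref{scale}. Let $\sigma_n'$ be the sum of the retained $D_j^Q$. The last claim follows from $|Y_i^Q|\le\mu+\nu_{i,j}$ and the first inequality in \eqref{var}.
\end{proof}

\subsection{Lower bound for the expectation}

\begin{proof}[Proof of Proposition~\ref{lower}]
Let $\mu$ have density proportional to $(1+|x|)^{-d-q}$, and draw independent proposals with density proportional to $(1+|x|)^{-d-b}$. With $w(x)=(1+|x|)^{b-q}$, a proposal $y$ is accepted from $x$ with probability $\min\{1,w(y)/w(x)\}\ge1/w(x)$. Start the chain from $\mu$.

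We use the standard monotone coupling. Run two copies from $x$ and $x'$, where $|x'|\le|x|$, with the same proposals and uniform variables. Until the first copy accepts, all proposals have norm below $|x|$. The second copy therefore stays in the ball of radius $|x|$ and accepts when the first does. Hence $W_1(P^t(x,\cdot),P^t(x',\cdot))\le2|x|e^{-t/w(x)}$, and
\[
\tau(t)\le4\int|x|e^{-t/w(x)}\dx\mu\lesssim\int_0^\infty R^{-q}e^{-tR^{q-b}}\dx R\lesssim t^{-a}.
\]

The expected number of distinct visited points of norm above $R$ is $\lesssim R^{-q}+nR^{-b}$. For $R=(Cn)^{1/b}$ with $C$ large, there are none with probability at least $\frac12$. Let $\varphi\ge0$ be smooth, zero on the unit ball and one outside its double. Testing with $R\varphi(\cdot/R)$ gives $\E d_s(\mu_n,\mu)\gtrsim R^{1-q}\gtrsim n^{-(q-1)/b}$.

Next let $1\le R\le n^{1/(d+b)}$ be dyadic, and put $\ell=c(R^{d+b}/n)^{1/d}\le1$ with a small constant $c$. The shell $\{R<|x|<2R\}$ contains of order $(R/\ell)^d=c^{-d}nR^{-b}$ disjoint cubes of side $\ell$. On average at least half of them are unvisited. Place a smooth bump of height $\ell^s$ in each unvisited cube of each shell. The sum of the bumps has bounded $C^s$-norm and vanishes on the sample, so
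\[
\E d_s(\mu_n,\mu)\gtrsim\sum_RR^{-q}(R^{d+b}/n)^{s/d}.
\]
The first term is $n^{-s/d}$ and the last is of order $n^{-q/(d+b)}$. If $\gamma=s/d$, then $q=s(d+b)/d$, and every term equals $n^{-s/d}$.
\end{proof}

\subsection{The local limit}

In this subsection the hypotheses of Theorem~\ref{local} are in force, and constants may depend on the chain. Then $\tau(t)\le Ct^{-a}$ for all $t\ge1$, and
\begin{equation}\label{mean}
W_1(\bar\mu_n,\mu)\le\frac1n\sum_{t=1}^n\tau(t)=o(\eps).
\end{equation}
For large $M$ let
\[
E=\{z:|z|\le M,\ \mu(\{x:|x-z|<w\})\le Mw^d\text{ for all }w>0\}.
\]
These sets are compact. By Lebesgue's differentiation theorem they increase to a set of full Lebesgue measure as $M\to\infty$. We fix $M$, and constants may depend on it.

\begin{lemma}\label{late}
Put $c=(ad-1)/(d+1)>0$. For $\ell\ge0$ and positive integers $i$ and $T\le T'$,
\[
\prob\bigl(\exists j\ge0:\ T<i-j\le T',\ \dist(X_j,E)\le\ell,\ |X_i-X_j|\le2\ell\bigr)\le C(T'\ell^d+T^{-c}).
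\]
Moreover, $r<1$ holds $\mu$-almost everywhere on $E$.
\end{lemma}

\begin{proof}
For $t<i$, let $\mathcal A$ be the set of points $X_j$ with $t<i-j\le2t$ and $\dist(X_j,E)\le\ell$. It has at most $t$ elements and is $\cF_{i-t}$-measurable. For $w>0$, the function
\[
\varphi=\bigl(1-w^{-1}(\dist(\cdot,\mathcal A)-2\ell)_+\bigr)_+
\]
is $w^{-1}$-Lipschitz, and $\mu(\varphi)\le tM(3\ell+w)^d$. Conditioning on $\cF_{i-t}$ gives
\[
\prob(\dist(X_i,\mathcal A)\le2\ell)\le tM(3\ell+w)^d+\tau(t)/w.
\]
For $w=t^{-(1+a)/(d+1)}$ this is at most $C(t\ell^d+t^{-c})$. Summing over $t=T,2T,4T,\dots\le T'$ proves the first claim.

The bound on $\tau$ also holds for the stationary chain. Indeed, in the second case of Assumption~\ref{a3} the function $x\mapsto W_1(P^t(x,\cdot),\mu)$ is Lipschitz, and the law of $X_i$ tends to $\mu$ in $W_1$. Consider the two-sided stationary chain. The first claim, with $\ell=0$, shows that almost surely on $\{X_0\in E\}$ the value $X_0$ has a first occurrence. Put $E_1=E\cap\{r=1\}$, and let $\Omega_1$ be the event that $X_0\in E_1$ and that this value first occurs at time $0$. Decomposing according to the first occurrence and using stationarity, we obtain
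\[
\mu(E_1)=\E\Bigl[\mathbf 1_{\Omega_1}\sum_{j\ge0}\mathbf 1_{\{X_j=X_0\}}\Bigr].
\]
On $\Omega_1$ the sum is almost surely infinite. Hence $\prob(\Omega_1)=0$ and $\mu(E_1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
The claim about $r$ follows from Lemma~\ref{late}. By Lebesgue's theorem, $\mu^z\to\rho(z)\Leb$ for almost every $z$. For Lipschitz $g$ with compact support,
\begin{equation}\label{shift}
n\int\Bigl|g\Bigl(\frac{x-z}\eps\Bigr)-g\Bigl(\frac{y-z}\eps\Bigr)\Bigr|\dx z\le C_g\frac{|x-y|}{\eps}.
\end{equation}
Integrating against an optimal coupling and using \eqref{mean} gives $\int|\bar\mu_n^z(g)-\mu^z(g)|\dx z\to0$. A countable dense family of such $g$ yields the convergence of the means along a subsequence. In particular, $\mu_n^z$ is tight along it for almost every $z$.

To identify the limits we use Laplace functionals. For $y\ge0$ and $p\in[0,1]$ let
\[
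\psi(y,p)=\frac{(1-e^{-y})(1-p)}{1-pe^{-y}},\qquad\psi(0,1)=0.
\]
Differentiation shows that $\psi$ is $1$-Lipschitz in each variable. Summing geometric series gives
\begin{equation}\label{psi}
\E e^{-\xi_{\lambda,p}(g)}=e^{-\lambda\int\psi(g,p)\dx\Leb},\qquad
\psi(y,r(x))=(1-e^{-y})\,\E_x\exp\Bigl(-y\sum_{j\ge1}\mathbf 1_{\{X_j=x\}}\Bigr).
\end{equation}
Fix Lipschitz functions $g_1,g_2\ge0$ supported in $\{|x|\le L\}$. For $z=(z_1,z_2)\in E^2$ put
\[
g_z(x)=\sum_{k=1}^2g_k\Bigl(\frac{x-z_k}\eps\Bigr),\qquad
\Psi_z=\sum_{k=1}^2\rho(z_k)\int\psi(g_k,r(z_k))\dx\Leb.
\]
Then $\Psi_z\le C$ almost everywhere. Write $\langle\cdot\rangle$ for the Lebesgue average over $z\in E^2$. By a diagonal argument over $M$ and countably many $g_1,g_2$, it suffices to prove
\begin{equation}\label{laplace}
\Bigl\langle\Bigl|\E\exp\Bigl(-\sum_{i=1}^ng_z(X_i)\Bigr)-e^{-\Psi_z}\Bigr|\Bigr\rangle\to0.
\end{equation}

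Let $O_z$ be the union of the closed balls of radius $L\eps$ about $z_1$ and $z_2$. Note that $\langle\mathbf 1_{O_z}(x)\rangle\le C/n$. Divide $\{1,\dots,n\}$ into $K$ blocks $\mathcal I_k=(i_k,i_{k+1}]$ of length $n/K+O(1)$, and put $U_k=1-\exp(-\sum_{i\in\mathcal I_k}g_z(X_i))$. For $K$ large, successive conditioning bounds the left side of \eqref{laplace} by
\begin{equation}\label{blocks}
\frac CK+\sum_{k=1}^K\Bigl\langle\E\Bigl|\E[U_k\mid\cF_{i_k}]-\frac{\Psi_z}K\Bigr|\Bigr\rangle.
\end{equation}
We estimate the sum by three replacements. They involve parameters $T\in\N$ and $\eta>0$, and $C$ does not depend on $n,K,T,\eta$.

\emph{Step 1: discarding late visits.} Let
\[
V_i=(1-e^{-g_z(X_i)})\exp\Bigl(-\sum_{i<j\le i+T}g_z(X_j)\Bigr),
\]
and define $V_i'$ in the same way with $j$ restricted to the block of $i$. Call $i$ \emph{late} if $X_i\in O_z$ and $X_j\in O_z$ for some $j<i-T$ in the same block. We claim that
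\[
0\le\sum_{i\in\mathcal I_k}V_i'-U_k\le\#\{\text{late }i\in\mathcal I_k\}.
\]
For the lower bound, extend each inner sum to the end of the block; the terms then telescope to $U_k$. For the upper bound, let $i_*$ be the first visit to $O_z$ in the block. The visits that are not late lie in $[i_*,i_*+T]$. Cutting their inner sums at $i_*+T$ and telescoping shows that they contribute at most $U_k$. Every late visit contributes at most $1$.

If $X_i$ and $X_j$ lie in different balls, the average over $z$ gives a factor $C/n^2$, and there are at most $Cn^2/K$ pairs $(i,j)$. If they lie in the same ball, the average gives a factor $C/n$, and the event of Lemma~\ref{late} occurs with $\ell=L\eps$ and $T'\le Cn/K$. Finally, $V_i$ and $V_i'$ differ only at visits in the last $T$ steps of a block. Therefore
\[
\sum_k\Bigl\langle\E\Bigl|U_k-\sum_{i\in\mathcal I_k}V_i\Bigr|\Bigr\rangle\le C\bigl(K^{-1}+T^{-c}+KT/n\bigr).
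\]

\emph{Step 2: early returns are exact.} By the Markov property, $\E[V_i\mid\cF_i]=H_z(X_i)$, where $H_z(x)=\E_xV_0$. Choose a Lipschitz function $\tilde r\colon\R^d\to[0,1]$ with $\mu(|r-\tilde r|)\le\eta$, and put
\[
G_z(x)=\psi(g_z(x),\tilde r(x)),\qquad\Delta_n(x)=n\langle|H_z(x)-G_z(x)|\rangle.
\]
Replacing $H_z$ by $G_z$ costs at most $\bar\mu_n(\Delta_n)$. The function $\Delta_n$ vanishes unless $\dist(x,E)\le L\eps$. By \eqref{psi},
\[
\Delta_n(x)\le C\Bigl(|r-\tilde r|(x)+\prob_x(\exists j>T:X_j=x)+\sum_{j=1}^T\prob_x(0<|X_j-x|\le2L\eps)+\frac Tn\Bigr),
\]
where the last term accounts for visits to the other ball. Dominated convergence gives $\limsup_n\mu(\Delta_n)\le C(\eta+p_T)$, where
\[
p_T=\prob_\mu(X_0\in E,\ X_j=X_0\text{ for some }j>T).
\]
By Lemma~\ref{late}, $p_T\to0$ as $T\to\infty$.

If $X_0\sim\mu$, then $\bar\mu_n=\mu$. In the other case of Assumption~\ref{a3}, stepwise optimal coupling of chains started at $x$ and $y$ gives $\sum_{j=0}^T\E|X_j^x-X_j^y|\le C_T|x-y|$. Together with \eqref{shift} and the Lipschitz property of $\psi$ and $\tilde r$, this shows that $\Delta_n$ is $C_{T,\eta}/\eps$-Lipschitz. By \eqref{mean}, in both cases $\bar\mu_n(\Delta_n)=\mu(\Delta_n)+o(1)$.

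\emph{Step 3: forgetting the past.} By \eqref{shift}, $n\langle|G_z(x)-G_z(y)|\rangle\le C_\eta|x-y|/\eps$. Integrate this against an optimal coupling of $P^{i-i_k}(X_{i_k},\cdot)$ and $\mu$. By \eqref{mean},
\[
\sum_k\sum_{i\in\mathcal I_k}\bigl\langle\E\bigl|\E[G_z(X_i)\mid\cF_{i_k}]-\mu(G_z)\bigr|\bigr\rangle\le\frac{C_\eta K}{n\eps}\sum_{t=1}^n\tau(t)\to0.
\]
Moreover, $n\mu(G_z)$ is bounded on $E^2$. It converges almost everywhere to the expression $\Psi_z$ with $\tilde r$ in place of $r$. Hence $\limsup_n\langle|n\mu(G_z)-\Psi_z|\rangle\le C\eta$.

Altogether, the upper limit of \eqref{blocks} is at most $C(K^{-1}+T^{-c}+p_T+\eta)$. This is arbitrarily small, which proves \eqref{laplace}.
\end{proof}

\subsection{The limiting constant}

From now on $d>2s$. The functional $B_L$ will give the lower bound in Theorem~\ref{main}. For the upper bound, fix a probability density $\chi\in C_c^\infty(\Lambda_1)$ and put $\chi_L=L^{-d}\chi(\cdot/L)$. Define
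\[
N_L(\sigma)=\sup_{f\in\mathcal T}\sigma(\chi_Lf),\qquad
\mathcal T=\{f\in C^\infty:[f]_s\le1,\ \partial^\alpha f(0)=0\text{ for }|\alpha|<s\}.
\]
By the formulas of Taylor and Leibniz,
\begin{equation}\label{NB}
0\le N_L\le C_{d,s}L^{-d}B_L.
\end{equation}
The next lemma says that the two boundary conditions are asymptotically equivalent for odd $s$. For transport costs such equivalences are the subject of \cite{HW,Xu}. We give a direct proof by passing to a stationary object, an idea used for transport by Huesmann \& Sturm~\cite{HS}.

\begin{lemma}\label{cell}
The limit $\beta(p)$ exists and satisfies \eqref{beta}. Let $\zeta=\xi_{\lambda,p}-\lambda\Leb$ and $\bar\beta=\lambda^{1-s/d}\beta(p)$. Then
\[
\sup_LL^{-d}\,\E B_L(\zeta)=\lim_{L\to\infty}L^{-d}\,\E B_L(\zeta)=\bar\beta.
\]
If $s$ is odd, then also $\limsup_{L\to\infty}\E N_L(\zeta)\le\bar\beta$.
\end{lemma}

\begin{proof}
Adding test functions on disjoint cubes gives $\E B_R(\zeta)\ge\lfloor R/L\rfloor^d\,\E B_L(\zeta)$. So the limit exists and equals the supremum. Its dependence on $\lambda$ follows by scaling.

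Let $\lambda=1$. The upper bound in \eqref{beta} is Lemma~\ref{fourier}(ii) with $m=2L^d$ and $v=2L^d/(1-p)$. For the lower bound take $L=(1-p)^{-1/d}$. With probability $e^{-1}$ the cube $\Lambda_L$ contains no point, and then $B_L(\zeta)=L^{d+s}B_1(\Leb)$. To compare with $p=0$, take independent Poisson processes $\Pi_{k,l}$, $1\le l\le k$, of intensity $(1-p)^2p^{k-1}$, and independent uniform indices $l(k)\in\{1,\dots,k\}$. Then $\sum_kk\Pi_{k,l(k)}$ has the law of $\xi_{1,p}$. Its conditional mean given the processes is a Poisson process of intensity $1$. Since $B_L$ is convex, Jensen's inequality gives $\beta(p)\ge\beta(0)$.

For the last claim write $\xi=\xi_{\lambda,p}$. Give the space of symmetric $s$-tensors the norm $|D^sf|=\max_{|\alpha|=s-1}|\nabla\partial^\alpha f|$, so that $[f]_s=\sup|D^sf|$. By the Hahn--Banach and Riesz theorems there is a measure $J_R$ on $\Lambda_R$, with values in the dual space, such that
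\begin{equation}\label{flux}
\zeta(f)=\int D^sf\cdot\mathrm dJ_R\quad\text{for all }f\in C_c^\infty(\Lambda_R),\qquad|J_R|(\Lambda_R)=B_R(\zeta).
\end{equation}
These conditions define a Borel relation, so $J_R$ can be chosen measurably by the Jankov--von Neumann theorem. Denote the image of a measure under $x\mapsto-x$ by a check. With probability $\frac12$, replace $(\xi,J_R)$ by $(\check\xi,(-1)^s\check J_R)$. This preserves \eqref{flux} and the law of $\xi$. Then translate the pair by an independent uniform point of $\Lambda_R$. After the translation, $\E|J_R|\le\bar\beta\Leb$.

Splitting the components of $J_R$ into positive and negative parts, we see that the pairs are tight in the vague topology. Let $(\xi,J)$ be a limit in law along a sequence $R\to\infty$. It is stationary, because a fixed shift changes the uniform law on $\Lambda_R$ by $o(1)$ in total variation. Lower semicontinuity gives $\E|J|\le\bar\beta\Leb$. Any fixed compact set lies in the translated cube with probability tending to one, so almost surely $\zeta(f)=\int D^sf\cdot\mathrm dJ$ for all $f\in C_c^\infty(\R^d)$. Finally, $\E J$ is a constant tensor times $\Leb$. Since $s$ is odd, the reflection symmetry forces $\E J=0$.

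Let $G$ be a continuous tensor field with compact support. By the $L^1$ ergodic theorem, $L^{-d}\int G(x/L)\cdot\mathrm dJ$ converges in $L^1$ to $(\int G)\cdot\bar J$, where $\bar J$ is the random spatial mean of $J$. The variable $\E[\bar J\mid\xi]$ is shift invariant and $\xi$ is ergodic, so it equals $\E\bar J=0$. Thus
\begin{equation}\label{erg}
Z_L(G):=\E\Bigl[L^{-d}\int G(x/L)\cdot\mathrm dJ\Bigm|\xi\Bigr]\to0\qquad\text{in }L^1.
\end{equation}

Write $f\in\mathcal T$ as $L^sF(\cdot/L)$ with $F\in\mathcal T$. Then
\[
D^s(\chi_Lf)=\chi_LD^sf+L^{-d}G_F(\cdot/L),\qquad G_F=D^s(\chi F)-\chi D^sF.
\]
Only derivatives of $F$ of order below $s$ occur in $G_F$. Hence these fields are uniformly Lipschitz and supported in $\Lambda_1$, and for each $\eta>0$ they contain a finite $\eta$-net $G_1,\dots,G_m$ for the supremum norm. Conditioning the identity $\zeta(\chi_Lf)=\int D^s(\chi_Lf)\cdot\mathrm dJ$ on $\xi$ gives
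\[
\zeta(\chi_Lf)\le\E\Bigl[\int\chi_L\dx|J|+\eta L^{-d}|J|(\Lambda_L)\Bigm|\xi\Bigr]+\max_k|Z_L(G_k)|.
\]
Take the supremum over a countable dense set of $f$, and then expectations. By \eqref{erg} we obtain $\limsup_L\E N_L(\zeta)\le(1+\eta)\bar\beta$.
\end{proof}

\subsection{Exact asymptotics}

We now assume the hypotheses of Theorem~\ref{main}. Since $a>\gamma>1/d$, Theorem~\ref{local} applies. Put $\zeta_z=\xi_z-\rho(z)\Leb$. We first compare the global norm with averages of the local functionals.

\begin{lemma}\label{sandwich}
There is $\phi\in C_c^\infty(\R^d)$ such that, with $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$, every signed measure $\sigma$ of mass zero with finite first moment satisfies
\begin{align}
L^{-d}\int B_L(\sigma^z)\dx z&\le(1+C_L\eps)\,\eps^{-s}\|\sigma\|_s,\label{low}\\
\eps^{-s}\|\sigma\|_s&\le\int N_L(\sigma^z)\dx z+\eps^{-s}\sup_{\|f\|_{C^s}\le1}\sigma(f*\phi_{L\eps}).\label{up}
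\end{align}
For $\sigma=\sigma_n$, the last term $\mathcal E_{n,L}$ in \eqref{up} satisfies $\lim_{L\to\infty}\limsup_{n\to\infty}\E\,\mathcal E_{n,L}=0$.
\end{lemma}

\begin{proof}
Put $\ell=L\eps$. For finitely many $z\in z_0+\ell\Z^d$, choose test functions $f_z$ for $B_L$. The terms of $F=\sum_z\eps^sf_z((\cdot-z)/\eps)$ have disjoint supports, so $\|F\|_{C^s}\le1+C_L\eps$. Also $\sigma(F)=\eps^{s+d}\sum_z\sigma^z(f_z)$. Optimizing and averaging over $z_0\in[0,\ell)^d$ gives \eqref{low}.

Let $f$ be smooth with $\|f\|_{C^s}\le1$, and let $T_zf$ be its Taylor polynomial of degree $s-1$ at $z$. With $\phi(y)=\sum_{|\alpha|<s}\partial^\alpha(y^\alpha\chi(y))/\alpha!$, integration by parts gives
\[
f(x)=\int\chi_\ell(x-z)\,(f-T_zf)(x)\dx z+(f*\phi_\ell)(x).
\]
The function $y\mapsto\eps^{-s}(f-T_zf)(z+\eps y)$ belongs to $\mathcal T$. Integrating against $\sigma$ proves \eqref{up}.

For the last claim use Lemma~\ref{split}. In the limit, $\sigma_n''$ contributes at most $\|\phi\|_{L^1}\eta$, whatever $L$ is. For $\sigma_n'$, apply the construction of Lemma~\ref{fourier} to $f*\phi_\ell$, with $\ell\le1$. The periodic function $F$ satisfies $\|F\|_{W^{s,\infty}}\le C_\eta$ and $\|F\|_{W^{s+d,\infty}}\le C_\eta\ell^{-d}$. By \eqref{LP}, the contribution of $\sigma_n'$ is at most
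\[
C_\eta\,\eps^{-s}\sum_{j\ge0}2^{-js}\min\{1,(2^j\ell)^{-d}\}\,2^{jd/2}n^{-1/2}\le C_\eta L^{s-d/2}.
\]
Let $L\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{lln}
For fixed $L$ and $\Phi\in\{B_L,N_L\}$,
\[
\int\Phi(\sigma_n^z)\dx z\longrightarrow\int\E\Phi(\zeta_z)\dx z<\infty\qquad\text{in }L^1(\prob).
\]
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence given by Theorem~\ref{local}. The test functions defining $\Phi$ are uniformly Lipschitz and supported in $\Lambda_L$. By the Arzel\`a--Ascoli theorem, $(\nu,\nu')\mapsto\Phi(\nu-\nu')$ is therefore vaguely continuous on pairs of positive measures. So for almost all $z,z'$, the pair $(\Phi(\sigma_n^z),\Phi(\sigma_n^{z'}))$ converges in law to the independent pair $(\Phi(\zeta_z),\Phi(\zeta_{z'}))$.

We have $\Phi(\sigma_n^z)\le\mu_n^z(g)+\mu^z(g)$ for a fixed nonnegative $g\in C_c$. The right side converges in law, and its mean converges to the mean of its limit. It is thus uniformly integrable, and $\E\Phi(\sigma_n^z)\to\E\Phi(\zeta_z)$ for almost every $z$.

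To integrate over $z$, use Lemma~\ref{split} and $\Phi(\sigma_n^z)\le\Phi((\sigma_n')^z)+\Phi((\sigma_n'')^z)$. By \eqref{NB} and \eqref{low},
\[
\limsup_n\int\E\Phi((\sigma_n'')^z)\dx z\le C_L\eta.
\]
Put $w_n(z)=n(\mu+\bar\mu_n)(z+\eps\Lambda_L)$, so that $\int w_n=2L^d$. Apply Lemma~\ref{fourier}(ii) to the restriction of $(\sigma_n')^z$ to $\Lambda_L$, with $m=v=C_\eta w_n(z)$. This gives
\[
\E\Phi((\sigma_n')^z)\le C_{\eta,L}\,w_n(z)^{1-s/d}.
\]
As functions of $z$, the left sides vanish outside a fixed bounded set and are bounded in $L^{d/(d-s)}$. Since $\eta$ is arbitrary, Vitali's theorem yields
\begin{equation}\label{means}
\int\E\Phi(\sigma_n^z)\dx z\to\int\E\Phi(\zeta_z)\dx z<\infty.
\end{equation}

Finally, consider $\int_{|z|\le K}\min\{\Phi(\sigma_n^z),K\}\dx z$. By the asymptotic independence and dominated convergence, it converges in $L^2$ to the constant $\int_{|z|\le K}\E\min\{\Phi(\zeta_z),K\}\dx z$. The truncation error is nonnegative. By \eqref{means}, its limiting mean tends to zero as $K\to\infty$.
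\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The claim about $r$ is part of Theorem~\ref{local}. Put
\[
Y_n=n^{s/d}d_s(\mu_n,\mu),\qquad I_L=L^{-d}\int\E B_L(\zeta_z)\dx z,\qquad I_L'=\int\E N_L(\zeta_z)\dx z.
\]
Lemmas~\ref{sandwich} and~\ref{lln} give
\[
\E(I_L-Y_n)_+\to0\quad\text{for each }L,\qquad\limsup_n\E Y_n\le\limsup_LI_L'.
\]
By Lemma~\ref{cell} and Fatou's lemma, $I\le\liminf_LI_L\le\liminf_n\E Y_n$. This is finite by Theorem~\ref{rate}. It also follows that $\E(I-Y_n)_+\to0$.

By \eqref{NB} and Lemma~\ref{cell}, the integrand of $I_L'$ is at most $C_{d,s}$ times the integrand of $I$. This proves the claim for even $s$. For odd $s$, this domination lets us apply the reverse Fatou lemma, and the last part of Lemma~\ref{cell} gives $\limsup_LI_L'\le I$. Therefore
\[
\E|Y_n-I|=\E Y_n-I+2\,\E(I-Y_n)_+\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
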